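\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newenvironment{algo}[1]{\begin{quote}\hrule\smallskip\textbf{#1}\smallskip\hrule\smallskip}{\par\smallskip\hrule\end{quote}}

\begin{document}

\title{The Price of Trimming in the Traveling Repairman Problem with Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymptotically tight bounds are given on the profit that the unrooted traveling repairman loses when time windows are trimmed, without regard to the locations of requests, into periods that are pairwise identical or non-overlapping. Suppose that window lengths lie between $1$ and $D$, that the speedup is $s\le D$, and that $\kappa=2\log_2(D/s)/(s+1)$. The best randomized trimming loses a worst-case factor of $(1+o(1))\kappa/\log_2\kappa$ as $\kappa\to\infty$, and a factor of $1+(1+o(1))\kappa$ as $\kappa\to0$ with $D/s\to\infty$. Thus a speedup of order $\log D$ is necessary and sufficient for trimming to lose only a constant factor, whereas periods of a common length need speedup $D^{\Omega(1)}$. The lower bounds are unconditional and hold on a line. For $n$ requests with windows of arbitrary positive lengths in any undirected graph, a related trimming gives a randomized polynomial-time algorithm whose expected profit at speedup $O(\epsilon^{-1}\log(n/\epsilon))$ is at least $1-\epsilon$ times the optimum at unit speed.
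\end{abstract}

\section{Introduction}

In this paper we study how much profit must be lost by trimming, the basic tool for the unrooted traveling repairman problem with speedup. In this problem each of $n$ \emph{service requests} sits at a node of a weighted undirected graph and has a time window. The repairman may start anywhere at any time, and he earns one unit for each request whose node he reaches during its window. He travels at speed $s\ge1$, the \emph{speedup}, and is compared with the best repairman who travels at speed $1$.

Frederickson and Wittman \cite{FW1,FW2,FW3} approach the problem by \emph{trimming} each window to a subinterval, called a \emph{period}, so that any two periods coincide or do not overlap. Dynamic programming then solves the trimmed instance to within a factor $\gamma$, which is $1$ on a tree and $2+\epsilon$ on a general graph. For window lengths between $1$ and $2$, they try three period lengths, one at a time, and keep the best result \cite{FW3}. Their ratio is $219\gamma/(26(s+1))$ for $1\le s\le2$ and falls to $\gamma$ at $s=6$. For lengths between $1$ and $D$, they point out that the method extends at the cost of a further factor of $\log_2D$.

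How much of this loss is inherent in trimming, and how much speed is needed to offset it? We allow every randomized rule that looks only at $s$ and the windows, and we call the least worst-case loss of such a rule the \emph{price of trimming}. The price turns out to be governed by the single quantity
\[
\kappa=\frac{2\log_2(D/s)}{s+1}.
\]
Table~\ref{tab:main} gives our results. For every fixed $s$, the price is asymptotic to
\[
\frac{2}{s+1}\cdot\frac{\log_2D}{\log_2\log_2D}\qquad\text{as }D\to\infty .
\]
The price is bounded exactly when $s=\Omega(\log D)$. In contrast, a rule that uses one period length at a time, as the earlier rules do, needs $s=D^{\Omega(1)}$ to have a bounded price.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
Windows & Range & Price of trimming\\
\midrule
lengths in $[1,D]$ & $\kappa\to\infty$ & $(1+o(1))\,\kappa/\log_2\kappa$\\
lengths in $[1,D]$ & $\kappa\to0$, $D/s\to\infty$ & $1+(1+o(1))\,\kappa$\\
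lengths in $[1,D]$ & $1\le s\le D$ & $\Theta(1+\kappa/\log_2(2+\kappa))$\\
any $n$ windows & $s=\omega(\log n)$, $s=n^{o(1)}$ & $1+(2+o(1))(\log_2n)/s$\\
\midrule
lengths in $[1,D]$, equal periods & $s\ge1$ & at least $\ln D/(1+\ln s)$\\
\bottomrule
\end{tabular}
\caption{The price of trimming at speedup $s$.}
\label{tab:main}
\end{table}

Two ideas give the upper bounds. First, a fast run can leave the schedule of an optimal run, sweep over a stretch of it, and be back on schedule after a fraction $2/(s+1)$ of the duration of that stretch. Long windows can therefore be serviced in short periods, and periods of many lengths can share one trimming. Second, when there is too little time for all lengths, it pays to keep a set of widely spaced lengths and to use each of them rarely. A rare period is equally useful to windows of many different lengths, and this is the source of the factor $\log_2\kappa$.

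The lower bounds hold on a line, even if the rule may try $2^{\sqrt n}$ trimmings and keep the best. In Appendix~\ref{app} we show that, on general graphs, the first three rows also hold for a single random trimming that is chosen with all locations known, provided that requests may be cancelled afterwards. These bounds concern the profit available on trimmed windows. They are not hardness results for the repairman problem itself. Our upper bounds are meant for large $D$ and do not improve the constants of \cite{FW3} at $D=2$.

For general windows without speedup, Bansal et al.~\cite{BBCM} gave an $O(\log^2n)$-approximation. For the unrooted problem, $O(\log D)$-approximations were given by Frederickson and Wittman \cite{FW1} and by Chekuri and Korula \cite{CK}. Our first row improves this dependence on $D$ to $O(\log D/\log\log D)$. In terms of $n$, the best ratio is the recent $O(\sqrt{\log n/\log\log n})$ of Zhao and Xiao \cite{ZX}, whose algorithm uses the locations to decide where to divide time. They also show, for the version with prescribed endpoints, that no constant ratio is possible unless $\mathrm{P}=\mathrm{NP}$. With speedup $O(\epsilon^{-1}\log(n/\epsilon))$, our trimming yields an expected $1-\epsilon$ fraction of the optimum for arbitrary windows in any undirected graph. We know of no earlier polynomial-time algorithm that obtains even a constant fraction in this setting with logarithmic speedup.

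Several of our tools are borrowed. Averaging over runs that move back and forth along an unknown optimal run, and shifting such a run to catch requests near the ends of their windows, come from \cite{FW1,FW2,FW3}. Dyadic divisions of windows appear in \cite{CK}. The integral in Sect.~\ref{sec:lowlarge} is a continuous relative of Hansel's $n\log_2n$ bound for covering a complete graph by complete bipartite graphs \cite{Hansel}. Chistikov et al.~\cite{CILS} prove covering bounds of this kind by similar weighting arguments.

\section{Trimming Schemes and Their Price}

Windows are closed intervals of positive length. Two intervals \emph{overlap} if their interiors meet, and $|I|$ is the length of $I$. A \emph{run} at speed $s$ is an $s$-Lipschitz map from $\mathbb R$ into the graph, whose edges we regard as segments. Let $R^*$ be an optimal run at speed $1$, and let $\OPT$ be its profit. We write $\log$ for $\log_2$, and we set
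\[
\beta=\frac2{s+1},\qquad\text{so that}\qquad\kappa=\beta\log(D/s).
\]

A \emph{trimming} $\tau$ either discards a request or replaces its window by a closed subinterval of positive length, its \emph{period}. Any two periods must be identical or non-overlapping. Let $\OPT_s(\tau)$ be the optimal profit at speed $s$ on the trimmed instance.

A \emph{scheme} draws a random trimming, given only $s$ and the list of windows. Its \emph{price} on a class of instances is the supremum of $\OPT/\E[\OPT_s(\tau)]$. Let $\rho(s,D)$ be the infimum of this price over all schemes when window lengths lie in $[1,D]$. Let $\rho_n(s)$ be the same infimum for instances with $n$ requests and arbitrary windows. A \emph{list scheme} may draw up to $2^{\sqrt n}$ trimmings and is credited with the largest value of $\OPT_s(\tau)$ among them. We prove upper bounds for schemes and lower bounds for list schemes. Asymptotic statements hold along every sequence of parameters that meets the stated conditions. Our algorithms may draw uniform real numbers.

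The dynamic program of \cite{FW1} does not need periods of equal length. We include the short argument, with a variant that trades $\gamma$ for speed.

\begin{lemma}\label{lem:dp}
Given a trimming $\tau$, we can find in polynomial time a run at speed $s$ with profit at least $\OPT_s(\tau)/\gamma$, and a run at speed $3s$ with profit at least $\OPT_s(\tau)$. Here $\gamma=1$ on a tree and $\gamma=2+\epsilon$ on a general graph, for any fixed $\epsilon>0$.
\end{lemma}

\begin{proof}
Given a set of requests, two of its members $a,b$, and an integer $k$, let $z$ be the length of a shortest walk from $a$ to $b$ through $k$ of the requests. In polynomial time one can find a walk from $a$ to $b$ of length at most $z$ through at least $k/\gamma$ of them \cite[Lemmas 3.1 and 4.1]{FW1}, using \cite{CKP} for general graphs. One can also find a walk of length at most $3z$ through at least $k$ of them \cite{CGRT}. Fix one of these two subroutines and the corresponding speed.

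Process the periods in order. For each request $b$ and integer $k$, keep the earliest-ending run found that ends at $b$ during its period and whose subroutine calls had parameters summing to $k$. To extend a run into a later period, travel to a request $a$ of that period, wait if necessary, and follow a walk returned by the subroutine. Keep the result only if it ends within the period. A run may also begin in any period.

Now take an optimal run on $\tau$, and consider its first request, last request and profit in each period. The corresponding walk of ours takes no longer than the optimal run does between those two requests. By induction on the periods, the corresponding table entries end no later than the optimal run does.
\end{proof}

\section{The Ensemble Approach and a Converse}

\subsection{From Coverage to Profit}

A \emph{motion} is an $s$-Lipschitz function $g:\mathbb R\to\mathbb R$. It defines the run $R^*\circ g$, which has speed at most $s$. An \emph{ensemble} is a scheme together with a random motion. For a window $I$ and a time $x\in I$, we say that $(I,x)$ is \emph{covered} if $I$ is trimmed to a period $P$ with $x\in g(P)$. The ensemble has \emph{coverage} $p$ if every such pair is covered with probability at least $p$. The following is the Average Coverage Proposition of \cite{FW2,FW3} in randomized form.

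\begin{proposition}\label{prop:avg}
An ensemble with coverage $p$ satisfies $\E[\OPT_s(\tau)]\ge p\cdot\OPT$.
\end{proposition}

\begin{proof}
If $R^*$ services a request with window $I$ at time $x$, and $(I,x)$ is covered, then $R^*\circ g$ services that request during its period.
\end{proof}

The next lemma explains why $\beta$ appears in both our upper and our lower bounds.

\begin{lemma}\label{lem:exc}
(a) Let $P\subseteq J$ be closed intervals with $|P|=\beta|J|$. Some $s$-Lipschitz function on $P$ fixes both endpoints of $P$ and has image $J$.

(b) If a motion $g$ satisfies $|g(t)-t|\le z$ at both endpoints of a closed interval $E$, then $|g(E)|\le|E|/\beta+z$.
\end{lemma}

\begin{proof}
For (a), move from the left end of $P$ to the left end of $J$, then to the right end of $J$, and then to the right end of $P$. The distance is $2|J|-|P|=s|P|$. For (b), let $E=[a,b]$, and close the path of $g$ by a segment from $g(b)$ to $g(a)$. The closed path has length at least $2|g(E)|$ and at most $s|E|+|E|+2z$.
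\end{proof}

We call $J$ the \emph{reach} of $P$. Unless we say otherwise, our ensembles assign a reach to each period, use the function from part (a) in each period to which a window is trimmed, and set $g(t)=t$ elsewhere. A pair $(I,x)$ is then covered if $I$ is trimmed to a period whose reach contains $x$.

\subsection{From Limits on Coverage to Instances}

A \emph{plan} consists of a motion $g$ and a finite family of non-overlapping periods. It gives each window $I$ the value
\[
c(I)=\max\{\,|g(P)\cap I|/|I| : P\subseteq I\text{ is a period of the plan}\,\},
\]
with $c(I)=0$ if $I$ contains no period. We show that an upper bound on the average of $c$ yields a bad instance.

In this subsection all windows have length at least $1$ and lie in $[0,H]$. Fix $0<\epsilon<1$, let $\eta=\epsilon/s$, and assume that
\begin{equation}\label{eq:n}
n\ge C_0\,sH/\epsilon^4
\end{equation}
for a sufficiently large absolute constant $C_0$.

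Clipping a motion $g$ to take values in $[0,H]$ does not decrease $c$. Given a clipped motion, round its values at the times $0,\eta,\dots,\lceil H/\eta\rceil\eta$ down to multiples of $\epsilon$. Interpolate linearly and extend by constants. Consecutive rounded values differ by $0$ or $\pm\epsilon$, so the result $g'$ is a motion. It is within $2\epsilon$ of $g$ on $[0,H]$. The set $\mathcal G$ of all possible results has size $e^{O(sH/\epsilon)}$.

\begin{lemma}\label{lem:pos}
Fix windows $I_1,\dots,I_n$ and a list scheme. Suppose that $\frac1n\sum_jc(I_j)\le p$ for every plan whose periods are those of a trimming that the scheme can draw. Then some instance on a line has these windows, has $\OPT=n$, and gives the scheme expected profit at most $(p+8\epsilon)n$.
\end{lemma}

\begin{proof}
Place request $j$ at a uniformly random point $x_j\in I_j$ of the real line, independently for each $j$. The run that is at point $t$ at time $t$ services every request.

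Fix a trimming $\tau$ that the scheme can draw, with periods $P_j$. Let $V(\tau)$ be the maximum, over $g'\in\mathcal G$, of the number of undiscarded requests $j$ for which $x_j$ is within $3\epsilon$ of $g'(P_j)$. A run on the line is a motion, so $\OPT_s(\tau)\le V(\tau)$. For a fixed $g'$, the $n$ events are independent, and the $j$th has probability at most $c(I_j)+6\epsilon$. Hoeffding's inequality and \eqref{eq:n} give
\begin{equation}\label{eq:V}
\Pr[V(\tau)>(p+7\epsilon)n]\le|\mathcal G|\,e^{-2\epsilon^2n}\le e^{-3\epsilon^2n/2}.
\end{equation}
The list is independent of the locations and has at most $2^{\sqrt n}\le e^{\epsilon^2n}$ members. Hence some member exceeds $(p+7\epsilon)n$ with probability at most $e^{-\epsilon^2n/2}\le\epsilon$. The expected profit, averaged over the locations, is therefore at most $(p+8\epsilon)n$.
\end{proof}

\begin{lemma}\label{lem:win}
Suppose that a distribution on windows satisfies $\E[c(I)]\le p$ for every plan. Then its support contains windows $I_1,\dots,I_n$ such that $\frac1n\sum_jc(I_j)\le p+7\epsilon$ for every plan.
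\end{lemma}

\begin{proof}
Given a plan, drop the periods not contained in $[0,H]$ and replace $g$ by $g'$. Shrink each period $P$ to the union $P'$ of the cells $[i\eta,(i+1)\eta]$ that it contains. If it contains none, drop it; in that case $|g(P)|\le2\epsilon$. Otherwise $g(P)$ lies within $3\epsilon$ of $g'(P')$. So rounding decreases each value $c(I)$ by at most $6\epsilon$.

There are $e^{O(sH/\epsilon)}$ rounded plans. Draw $n$ windows independently. By Hoeffding's inequality and \eqref{eq:n}, with positive probability every rounded plan has average value at most $p+\epsilon$.
\end{proof}

As a first application, we bound the performance of rules that use one period length at a time.

\begin{theorem}\label{thm:equal}
Suppose that in each trimming drawn by a list scheme, all periods have the same length. Then its price for window lengths in $[1,D]$ is at least $\ln D/(1+\ln s)$.
\end{theorem}

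\begin{proof}
Let $D>1$ and $I_j=[0,D^{j/n}]$. With periods of length $\alpha$, a window of length $w$ has value $0$ if $w<\alpha$, and value at most $\min\{1,s\alpha/w\}$ otherwise. As a function of $\ln w\ge\ln\alpha$, this bound is nonincreasing and has integral $1+\ln s$. Thus the average value is at most $1/n+(1+\ln s)/\ln D$. Apply Lemma~\ref{lem:pos}, with $\epsilon\to0$ and $n\to\infty$.
\end{proof}

\section{Algorithm for Small Speedup}\label{sec:sparse}

In this section $\kappa\to\infty$. Since $\log(D/s)=\kappa(s+1)/2$, we have $\log D=(1+o(1))\log(D/s)$. Set
\[
B=\lceil\ln\kappa\rceil,\quad Q=\lfloor\kappa/B^5\rfloor,\quad N=B+\lfloor\log_QD\rfloor,\quad m=\lceil N/B\rceil,\quad M=m+N .
\]
Then
\begin{equation}\label{eq:par}
\beta M=(1+o(1))\frac{\kappa}{\log\kappa},\qquad\beta m=\Omega(\kappa/B^2),\qquad\frac mM\ge\frac1{B+1}.
\end{equation}
We use $N$ \emph{scales}, numbered $j=m+1,\dots,M$. Scale $j$ has a length and a probability,
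\[
\alpha_j=\tfrac12Q^{\,j-m-B},\qquad p_j=\frac1{\beta(1+1/Q)\,j}.
\]
Note that $p_j\le1/(\beta m)<1$. The \emph{scales of a window} of length $w\in[1,D]$ are the $B$ largest scales with $\alpha_j\le w/2$. The largest of them is $m+B+\lfloor\log_Qw\rfloor$.

\begin{algo}{SPARSE}
\begin{enumerate}
\item For each scale $j$ independently, divide time into \emph{blocks} of length $\alpha_j$, with a uniformly random shift. Mark each block independently with probability $p_j$. The \emph{core} of a block is the concentric interval of length $\beta\alpha_j$.
\item The core of a marked block is a period unless it overlaps the core of a marked block of a larger scale. Its reach is its block.
\item The \emph{candidates} of a window are, for each of its scales, the first $Q+1$ and the last $Q+1$ blocks that meet the window.
\item If exactly one candidate is marked, and its core is a period contained in the window, trim the window to that core. Otherwise discard the request.
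\end{enumerate}
\end{algo}

The periods do not overlap. For each window, we need to draw marks only for its candidates and for at most two more blocks per scale. So SPARSE runs in time polynomial in $n$ and $\log D$.

\begin{lemma}\label{lem:block}
Let $j$ be a scale of the window $I$, and condition on the shift of scale $j$. Let $J$ be a candidate of that scale whose core lies in $I$. Then $I$ is trimmed to the core of $J$ with probability at least $q$, where $q=(1-o(1))/(\beta M)$.
\end{lemma}

\begin{proof}
Block $J$ is marked with probability $p_j$. Condition on this event. For $i>j$, the expected number of cores of scale $i$ that overlap the core of $J$ is
\[
(\beta\alpha_i+\beta\alpha_j)/\alpha_i\le\beta(1+1/Q).
\]
So one of them is marked with probability at most $1/i$. The scales are independent, and hence the core of $J$ is a period with probability at least
\[
\prod_{i=j+1}^M(1-1/i)=j/M .
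\]
Some other candidate is marked with probability at most $2(Q+1)B/(\beta m)$. By \eqref{eq:par}, this is $O(1/B^2)$ and therefore $o(j/M)$. The required probability is at least $(1-o(1))\,p_j\,j/M=(1-o(1))/(\beta M)$.
\end{proof}

When $s<3$, times very close to the ends of a window need separate treatment. For these we use a trimming with equal periods, in the manner of \cite{FW1}.

\begin{algo}{ENDS}
Choose one of the $N$ scales uniformly at random, and let its blocks, of length $\alpha$, be the periods. Choose $\sigma\in\{-1,+1\}$ uniformly. Trim every window to the first block it contains if $\sigma=-1$, and to the last if $\sigma=+1$. Discard windows that contain no block. The motion is $g(t)=t$ or $g(t)=t+\sigma\alpha$, each with probability $1/2$.
\end{algo}

If $s\ge3$, our ensemble is SPARSE. If $s<3$, it is ENDS with probability $8/B$ and SPARSE otherwise.

\begin{theorem}\label{thm:sparse}
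As $\kappa\to\infty$, this ensemble has coverage at least $(1-o(1))(\log\kappa)/\kappa$ on windows with lengths in $[1,D]$.
\end{theorem}

\begin{proof}
By \eqref{eq:par}, it suffices to cover each pair $(I,x)$ with probability $(1-o(1))/(\beta M)$. By symmetry, assume that $x$ lies in the right half of $I$, at distance $d\le|I|/2$ from the right end. If $j$ is a scale of $I$ with $d<Q\alpha_j$, then the segment from $x$ to the right end meets at most $Q+1$ blocks of scale $j$. In that case the block containing $x$ is a candidate.

First suppose that $\alpha_j\le d$ for some scale $j$ of $I$, and take the largest such scale. Then $d<Q\alpha_j$, so the block containing $x$ is a candidate. It is also contained in $I$. By Lemma~\ref{lem:block}, the pair is covered with probability at least $(1-8/B)q$.

Otherwise $d<\alpha_j\le|I|/2$ for all $B$ scales of $I$. Suppose that $s\ge3$, so that each core lies in the middle half of its block. At each scale $j$ of $I$, the point $x$ lies in the last quarter of its block with probability $1/4$. The core of that block then lies in $[x-\alpha_j,x]\subseteq I$, and Lemma~\ref{lem:block} applies. The window is trimmed to at most one period, so the probabilities for different scales add. Their sum is at least $Bq/4\ge q$.

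Suppose instead that $s<3$. If ENDS chooses a scale of $I$ and $\sigma=+1$, then $I$ contains a block, and it is trimmed to the last such block $P$. Since $d<\alpha$, we have $x\in P\cup(P+\alpha)$. So one of the two motions covers the pair. The probability of this is at least
\[
\frac8B\cdot\frac BN\cdot\frac14=\frac2N\ge\frac1{\beta M},
\]
because $\beta>1/2$.
\end{proof}

\section{Algorithms for Large Speedup}

When the speedup is large, there is time to use every scale. A \emph{dyadic grid} with spacing $\ell$ and height $h$ consists of the points $\theta+i\ell$, $i\in\mathbb Z$, where $\theta$ is uniform in $[0,2^h\ell)$. The \emph{order} of such a point is the largest $k\le h$ for which $2^k$ divides $i$. A point $t$ of order $k$ has
\[
\text{reach }[t-2^k\ell,\,t+2^k\ell]\qquad\text{and core }[t-a_k,\,t+a_k],\qquad\text{where }a_k=\beta2^k\ell .
\]
Points of order $k$ have density $\pi_k=1/(2^{k+1}\ell)$ for $k<h$, and $\pi_h=1/(2^h\ell)$. Thus
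\begin{equation}\label{eq:dens}
\sum_{k=0}^h2a_k\pi_k=\beta(h+2),\qquad\sum_{k\ge k_0}\pi_k=\frac\beta{a_{k_0}}.
\end{equation}
In particular, a fixed interval of length $z$ meets a core with probability at most
\begin{equation}\label{eq:hit}
\beta(h+2)+z/\ell .
\end{equation}

If a window contains a grid point, let its \emph{pivot} be one of highest order. If the window has length at most $2^h\ell$, then it lies in the reach of its pivot. This is immediate for a pivot of order $h$. For a pivot of lower order, the two ends of the reach are grid points of higher order and so lie outside the window.

\subsection{Windows with Lengths between 1 and $D$}

Let $3\le s\le D$.

\begin{algo}{DYADIC}
\begin{enumerate}
\item Draw a dyadic grid with $\ell=1/(4\beta)$ and $h=\lceil\log(D/\ell)\rceil$.
\item A core is a period unless it overlaps a core of higher order. An interval $[i/2,(i+1)/2]$, $i\in\mathbb Z$, is a period unless it overlaps a core. Its reach is the concentric interval of length $2\ell$.
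\item If a window has a pivot, its \emph{target} is the core of the pivot. Otherwise its target is an interval $[i/2,(i+1)/2]$ contained in the central unit interval of the window.
\item Trim each window to its target if the target is a period contained in the window. Otherwise discard the request.
\end{enumerate}
\end{algo}

Since $\beta\le1/2$, cores of equal order do not overlap, so the result is a trimming. Each window needs only $O(\log D)$ operations.

\begin{theorem}\label{thm:dyadic}
For $3\le s\le D$, DYADIC has coverage at least $1-\kappa-12\beta$ on windows with lengths in $[1,D]$.
\end{theorem}

\begin{proof}
Fix a window $I$ of length $w$. If $I$ has no pivot, then $w<\ell$. So in either case the reach of the target contains $I$, and it suffices to bound the probability that $I$ is discarded. We claim that this requires a grid point $t$, of some order $k$, such that
\begin{enumerate}
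\item[(i)] $t\in I$ and the core of $t$ is not contained in $I$, or
\item[(ii)] $t\notin I$, the core of $t$ meets $I$, and $w<6a_k$.
\end{enumerate}

If the target is not contained in $I$, then (i) holds for the pivot. Otherwise the target fails to be a period because of the core of some point $t\notin I$ of order $k$. If $I$ has a pivot $t'$ of order $k'$, then $k'<k$ and
\[
2a_k>a_k+a_{k'}>|t-t'|\ge2^{k'}\ell\ge w/2 .
\]
If $I$ has no pivot, then the core of $t$ overlaps the central unit interval of $I$. Hence $w<2a_k+1\le6a_k$, since $a_k\ge1/4$. This proves the claim.

The positions $t$ that satisfy (i) have measure at most $\min\{w,2a_k\}$, and those that satisfy (ii) have measure at most $2a_k$. Together they have measure at most $2a_k$ if $a_k\le w/6$, and at most $2a_k+w$ otherwise. By \eqref{eq:dens}, the request is discarded with probability at most $\beta(h+2)+6\beta$. Finally, $\ell=(s+1)/8$ gives $h\le\log(D/s)+4$.
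\end{proof}

\subsection{Windows with Arbitrary Lengths}

With unrestricted lengths, a short window may be exposed to cores of far more than $\log n$ orders. We therefore apply the grid a few orders at a time, and we keep it away from places where many windows are concentrated. Let $s$ exceed a sufficiently large absolute constant, and set
\[
b=\lfloor\sqrt{\log s}\rfloor,\qquad\phi=\beta b^2 .
\]
We call the following procedure on the set of all windows, counted with multiplicity.

\begin{algo}{SPLIT($\mathcal W$)}
\begin{enumerate}
\item Let $Z$ be the length of the smallest interval that contains all windows in $\mathcal W$. Set $\ell=2^{-b}Z$ and $\lambda=\beta\ell$.
\item Call a window \emph{short} if its length is at most $\lambda$. Call it \emph{crowded} if at least $\phi|\mathcal W|$ windows of $\mathcal W$ start within distance $\lambda$ of its start.
\item Draw dyadic grids with spacing $\ell$ and height $b$ until no core meets a window that is both short and crowded.
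\item Discard each window that has an endpoint in a core. Trim each remaining window that has a pivot to the core of its pivot.
\item Every other window lies in a gap between consecutive cores. Call SPLIT on the windows of each nonempty gap.
\end{enumerate}
\end{algo}

Since $\beta2^{b+1}<1$, the cores of one grid are disjoint. A window trimmed in step 4 contains its period and lies in the reach of that period. Periods created by a recursive call lie in the corresponding gap. So the result is a trimming, and every window that is not discarded is covered at all of its points. A gap is shorter than $Z$, so each recursive call receives a proper subset of $\mathcal W$. Hence there are at most $2n$ calls.

\begin{lemma}\label{lem:crowd}
Each draw in step 3 fails with probability at most $(b+8)/b^2$.
\end{lemma}

\begin{proof}
Take a maximal set of crowded windows whose starts are pairwise more than $2\lambda$ apart. It has at most $1/\phi$ members. Every short crowded window lies within distance $3\lambda$ of one of these starts. By \eqref{eq:hit}, each of these neighborhoods meets a core with probability at most $\beta(b+8)$.
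\end{proof}

Thus SPLIT runs in expected polynomial time, and the conditioning in step 3 multiplies the bound \eqref{eq:hit} by at most $1+o(1)$ as $s\to\infty$.

\begin{theorem}\label{thm:split}
On any $n$ windows, SPLIT has coverage at least $1-(2+o(1))\log(ns^3)/s$, where the $o(1)$ term tends to $0$ as $s\to\infty$, uniformly in $n$.
\end{theorem}

\begin{proof}
Fix a window $I$, and follow the chain of calls that contain it. Each call in the chain reduces $Z$ by a factor of at least $2^b$. Let $r=1+\lceil\log(1/\beta)/b\rceil$. Then, $r$ calls after any given call, $Z$ is at most the value that $\lambda$ had in the given call. There are three kinds of calls.

If $I$ is short and crowded, it cannot be discarded in that call.

If $I$ is not short, it cannot be present $r$ calls later. So there are at most $r$ calls of this kind. Applying \eqref{eq:hit} to the two endpoints, each such call discards $I$ with conditional probability at most $(1+o(1))2\beta b$.

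If $I$ is short and not crowded, the call discards it with conditional probability at most $(1+o(1))\beta b$. If $I$ is present $r$ calls later, then all windows of that later call start within distance $\lambda$ of the start of $I$. So fewer than $\phi|\mathcal W|$ windows remain. Grouping the calls by their depth modulo $r$, we see that at most $r(1+\log n/\log(1/\phi))$ are of this kind.

These counts hold for every outcome. Hence $I$ is discarded with probability at most
\[
(1+o(1))\,\beta br\left(3+\frac{\log n}{\log(1/\phi)}\right).
\]
Both $br$ and $\log(1/\phi)$ equal $(1+o(1))\log s$, and the theorem follows.
\end{proof}

\section{Limits on Coverage}

We now show that no plan does asymptotically better than these ensembles. Write a window as $I=[u,u+w]$, and let $\nu$ be the measure $du\,dw/w$ on windows. In both subsections $u$ is uniform in $[0,T]$, where $T=D/\delta$ for a parameter $\delta\to0$. All windows then lie in $[0,H]$ with $H=T+D$, and we may assume that all periods do too.

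\subsection{Small Speedup}

\begin{lemma}\label{lem:lowsmall}
Let $\kappa\to\infty$ and $\delta=(\ln\kappa)^{-1/2}$. Let $\ln w$ be uniform in $[0,\ln D]$, independently of $u$. Then every plan satisfies $\E[c(I)]\le(1+o(1))(\log\kappa)/\kappa$.
\end{lemma}

\begin{proof}
The distribution is $\nu$ restricted to a set of measure $T\ln D$ and normalized. Let $r(P)=|g(P)|$, and note that $\sum_Pr(P)\le sH$. Define the \emph{height} $f(t)$ to be the maximum of $|g(t)-t|$ and the values $r(P)$ of the periods that contain $t$. Set
\[
A_w=\{t\in[-D,H+D]:\delta w/\kappa\le f(t)\le4w\},\qquad I^+=[u-\delta w,\,u+w+\delta w].
\]
The idea is that a period can help a window of length $w$ only by using up time in $A_w$, while each time belongs to $A_w$ for a limited range of $w$. We bound $\int c\,d\nu$ over three types of windows.

\emph{Type 1: $c(I)\le1/\kappa$.} These windows contribute at most $(T\ln D)/\kappa$.

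\emph{Type 2: $I^+$ contains an endpoint of a period $P$ with $r(P)>\delta w$.} For fixed $P$ and $w$, the possible values of $u$ have measure at most $4w$. These windows therefore contribute at most
\[
\sum_P\int_0^{r(P)/\delta}4\,dw\le4sH/\delta .
\]

\emph{Type 3: all other windows.} Let $P\subseteq I$ attain $c(I)$, and let $r=r(P)$. Then $c(I)\le r/w$ and $w/\kappa<r\le\delta w$. Extend $P$ in each direction until either $|g(t)-t|\le\delta r$ or the extension has length $\beta r$. Call the resulting interval $E$. Since $\beta r\le\delta w$, we have $E\subseteq I^+$. We claim that
\[
E\subseteq A_w\qquad\text{and}\qquad|E|\ge(1-\delta)\beta r .
\]

The height is at least $r$ on $P$ and at least $\delta r$ on $E\setminus P$, so it exceeds $\delta w/\kappa$ throughout $E$. Since $g(P)$ meets $I$, we have $|g(t)-t|\le w+r$ on $P$. This quantity grows by at most $(s+1)\beta r=2r$ along an extension, so it stays below $4w$. Periods do not overlap, so every period that meets $E$ has an endpoint in $E$. As $I$ is not of type 2, such a period $P'$ has $r(P')\le\delta w$. Thus $E\subseteq A_w$. If an extension has length $\beta r$, then $|E|\ge\beta r$. Otherwise Lemma~\ref{lem:exc}(b) gives $r\le|E|/\beta+\delta r$. This proves the claim.

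Consequently, for windows of type 3,
\[
c(I)\le\frac{|A_w\cap I^+|}{(1-\delta)\beta w}.
\]
For fixed $w$, a time $t$ lies in $I^+$ for a set of $u$ of measure at most $(1+2\delta)w$. Also, $t\in A_w$ only if $f(t)/4\le w\le\kappa f(t)/\delta$. So type 3 contributes at most
\[
\frac{1+2\delta}{(1-\delta)\beta}\int_1^D|A_w|\,\frac{dw}w\le\frac{1+2\delta}{(1-\delta)\beta}\,(H+2D)\ln\frac{4\kappa}\delta .
\]

Add the three contributions and divide by $T\ln D$. Using $H+2D=(1+3\delta)T$ and $s\le2/\beta$, we obtain
\[
\E[c(I)]\le\frac1\kappa+\frac{O(\sqrt{\ln\kappa})+(1+o(1))\ln\kappa}{\beta\ln D}.
\]
Since $\beta\ln D\ge\kappa\ln2$, the lemma follows.
\end{proof}

\subsection{Large Speedup}\label{sec:lowlarge}

Here a plan must choose between unit windows, which it loses whenever it is far from schedule, and long windows, which it loses unless it leaves the schedule often.

\begin{lemma}\label{lem:lowlarge}
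Let $\kappa\to0$ and $L=\log(D/s)\to\infty$. Set $\delta=\max\{\kappa^{1/4},L^{-1/2}\}$ and $W=s/\delta^2$. Independently of $u$, let $w=1$ with probability $1-\delta$, and otherwise let $\ln w$ be uniform in $[\ln W,\ln D]$. Then every plan satisfies $\E[c(I)]\le1-(1-o(1))\kappa$.
\end{lemma}

\begin{proof}
We may assume that $\E[1-c(I)]\le\kappa$. Let
\[
U=\{t\in[0,T]:c([t,t+1])=0\}.
\]
The unit windows show that $\E[1-c(I)]\ge(1-\delta)|U|/T$. So $|U|\le2\kappa T$, and it suffices to prove that $|U|\ge(1-o(1))\kappa T$. If $t\in[0,T]\setminus U$, then $g$ maps some point of $[t,t+1]$ into $[t,t+1]$, and therefore
\begin{equation}\label{eq:anch}
|g(t)-t|\le s+1=2/\beta .
\end{equation}

Call a window \emph{long} if $w\ge W$. Call a long window \emph{good} if $c(I)\ge1-\delta$, it lies in $[0,T]$, and neither of its endpoints is in $U$. Among long windows, these three conditions fail with probability at most $\kappa/\delta^2$ (by Markov's inequality), $\delta$, and $4\kappa$, respectively. Since $\kappa\le\delta^4$, the good windows have $\nu$-measure at least $(1-2\delta)T\ln(D/W)$.

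Let $I$ be good, and let $P=[a,b]$ attain $c(I)$. Then $|P|\ge(1-\delta)w/s\ge1+1/\delta$. A unit window inside $P$ contains no period, so $[a,b-1]\subseteq U$. Let $E$ be the closure of the connected component of $U$ that contains $[a,b-1]$. Then $|E|\ge1/\delta$, and $E\subseteq I$ because the endpoints of $I$ are not in $U$. By continuity, \eqref{eq:anch} holds at both ends of $E$. Lemma~\ref{lem:exc}(b) now gives
\[
|g(E)|\le(|E|+2)/\beta\le(1+2\delta)|E|/\beta .
\]
Moreover $|g(E)\cap I|\ge(1-\delta)w-s\ge(1-2\delta)w$. Let $J_E$ be the interval $g(E)$ extended by $4\delta|g(E)|$ at each end, and let $t_E$ be the midpoint of $E$. Both depend only on $E$, and
\[
t_E\in I\subseteq J_E .
\]

Suppose that $t_E$ divides $J_E$ into parts of lengths $X$ and $Y$. The intervals that contain $t_E$ and lie in $J_E$ have $\nu$-measure
\[
\int_0^X\!\!\int_0^Y\frac{dy\,dx}{x+y}=X\ln\frac{X+Y}X+Y\ln\frac{X+Y}Y\le|J_E|\ln2 ,
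\]
since binary entropy is at most $\ln2$. Summing over the components $E$ that arise from good windows, we obtain
\[
(1-2\delta)\,T\ln(D/W)\le\ln2\sum_E|J_E|\le(1+8\delta)(1+2\delta)\frac{|U|\ln2}\beta .
\]
Finally, $W\le sL$, so $\log(D/W)\ge L-\log L$. Hence $|U|\ge(1-o(1))\beta LT=(1-o(1))\kappa T$.
\end{proof}

\section{Performance of the Best Trimming Schemes}

We can now combine the ensembles with the limits on coverage.

\begin{theorem}\label{thm:main}
Let $1\le s\le D$ and $\kappa=2\log(D/s)/(s+1)$.
\begin{enumerate}
\item[(a)] If $\kappa\to\infty$, then $\rho(s,D)=(1+o(1))\,\kappa/\log\kappa$.
\item[(b)] If $\kappa\to0$ and $D/s\to\infty$, then $\rho(s,D)=1+(1+o(1))\,\kappa$.
\item[(c)] In all cases, $\rho(s,D)=\Theta(1+\kappa/\log(2+\kappa))$.
\end{enumerate}
The lower bounds hold on a line and for list schemes.
\end{theorem}

\begin{proof}
The upper bounds in (a) and (b) follow from Proposition~\ref{prop:avg} and Theorems~\ref{thm:sparse} and~\ref{thm:dyadic}. In case (b) we have $s\to\infty$ and $12\beta=o(\kappa)$.

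For the lower bounds, let $p$ be the bound on $\E[c(I)]$ given by Lemma~\ref{lem:lowsmall} or Lemma~\ref{lem:lowlarge}. By Lemmas~\ref{lem:win} and~\ref{lem:pos}, every list scheme has price at least $1/(p+15\epsilon)$, for every $\epsilon>0$.

By (a), part (c) holds once $\kappa$ is at least some absolute constant $\kappa_0$. For smaller $\kappa$, increase $D$ until $\kappa=\kappa_0$, which cannot decrease the price. An instance with one request shows that the price is at least $1$.
\end{proof}

\begin{theorem}\label{thm:n}
If $n\to\infty$, $s=\omega(\log n)$ and $s=n^{o(1)}$, then $\rho_n(s)=1+(2+o(1))(\log n)/s$. The lower bound holds on a line and for list schemes.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:avg} and Theorem~\ref{thm:split}. For the lower bound, take $D=n/(s^5\log n)$ and $\epsilon=1/s$. Then $L=\log(D/s)=(1-o(1))\log n$ and $\kappa=(2+o(1))(\log n)/s\to0$. The distribution of Lemma~\ref{lem:lowlarge} has $H\le2D\sqrt L$, so \eqref{eq:n} holds for large $n$. Lemmas~\ref{lem:win} and~\ref{lem:pos} give price at least $1/(1-(1-o(1))\kappa+15/s)$, and $1/s=o(\kappa)$.
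\end{proof}

Because our schemes are efficient, they also give approximation algorithms.

\begin{corollary}
Randomized algorithms with polynomial expected running time achieve the following for the unrooted repairman problem on undirected graphs, where $0<\epsilon<1/2$.
\begin{enumerate}
\item[(a)] For fixed $s$ and window lengths in $[1,D]$, the ratio of $\OPT$ to the expected profit is at most $(1+o(1))\frac{2\gamma}{s+1}\cdot\frac{\log D}{\log\log D}$ as $D\to\infty$.
\item[(b)] For window lengths in $[1,D]$, the expected profit is at least $(1-\epsilon)\OPT$ with speedup $2(\log D+12)/\epsilon$ on a tree, and with three times that speedup on any graph.
\item[(c)] For windows of arbitrary positive lengths on any graph, the expected profit is at least $(1-\epsilon)\OPT$ with speedup $O(\epsilon^{-1}\log(n/\epsilon))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:avg} and Lemma~\ref{lem:dp} to the trimming from Theorem~\ref{thm:sparse}, \ref{thm:dyadic} or~\ref{thm:split}, respectively. In (b), run DYADIC with $\max\{D,s\}$ in place of $D$, so that $\kappa+12\beta\le2(\log D+12)/s$. In (c), take $s=C\epsilon^{-1}\log(n/\epsilon)$ for a large absolute constant $C$, and use the run at speed $3s$.
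\end{proof}

\section{Conclusion}

The factor of $\log D$ in earlier trimming algorithms is forced, at any fixed speedup, by their use of one period length at a time. Once lengths are mixed, the loss depends on the number of scales divided by $s+1$, and we have found its leading term when this quotient is very large or very small.

Two questions remain. When $\kappa$ tends to a positive constant, we know the price only to within a constant factor, and it would be interesting to find the limiting curve, if there is one, that joins $1+\kappa$ to $\kappa/\log\kappa$. For $n$ arbitrary windows we have treated only large speedups. We do not know whether $\rho_n(s)$ has order $\log n/\log\log n$ for fixed $s$.

\appendix

\section{Trimming with Known Locations}\label{app}

Suppose that a scheme sees the graph and all locations before it draws a single random trimming. An adversary, who knows the scheme but not its random choices, then cancels any set of requests. Both $\OPT$ and $\OPT_s(\tau)$ are measured on the requests that remain.

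\begin{theorem}
Parts (a), (b) and (c) of Theorem~\ref{thm:main} hold in this model, with the lower bounds now attained on general graphs.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:avg} applies to any subset of the requests, so the upper bounds are unchanged. For the lower bounds, take the windows $I_1,\dots,I_n$ given by Lemma~\ref{lem:win}, and let $p$ bound their average value over all plans. It suffices to hold every scheme to expected profit $(p+10\epsilon)n$ when $\OPT=n$.

We use an $n$-partite, $n$-uniform hypergraph with $v$ vertices, at least $Cv$ hyperedges, and girth greater than $2n^2H+2$. The constant $C$ is chosen below. Such hypergraphs exist for every $C$. Indeed, Erd\H{o}s and Hajnal \cite{EH} give $n$-uniform hypergraphs with arbitrarily large girth and chromatic number. These have subhypergraphs of arbitrarily large minimum degree, and a random $n$-partition keeps an expected fraction $n!/n^n$ of the hyperedges.

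Each vertex in part $j$ carries a request with window $I_j$. For each hyperedge $e$ independently, draw uniform positions $x^e_j\in I_j$, conditioned on their being pairwise at least $1/(2n^2)$ apart. This condition has probability at least $1/2$. Join the vertices of $e$ by a path in order of position, with edge lengths equal to the differences of consecutive positions. Connect any separate components by edges of length $H$.

By the girth condition, a path between two vertices of $e$ that avoids the edges of $e$ has length at least $H$. So the distances among the vertices of $e$ are those of the points $x^e_j$ on the line. If all requests outside $e$ are cancelled, what remains is equivalent to an instance on a line with $\OPT=n$.

Call two trimmings of the whole instance equivalent if they discard the same requests and corresponding endpoints of periods lie in the same cells of length $\eta$. There are at most $Y^v$ classes, where $Y$ depends only on $H$ and $\eta$. Fix a representative $\tau$ of each class. Let $V_e(\tau)$ be the quantity $V$ from the proof of Lemma~\ref{lem:pos}, computed for the requests of $e$. Rounding a motion changes its values by at most $2\epsilon$, and moving a time by $\eta$ changes them by at most $\epsilon$. Hence $V_e(\tau)$ bounds the trimmed optimum on $e$ for every trimming in the class of $\tau$.

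For fixed $\tau$, the variables $V_e(\tau)/n$ are independent and lie in $[0,1]$. By \eqref{eq:V}, each has mean at most $p+7\epsilon+2e^{-3\epsilon^2n/2}\le p+9\epsilon$. So their average exceeds $p+10\epsilon$ with probability at most $e^{-2\epsilon^2Cv}$. If $C>\ln Y/(2\epsilon^2)$, then some choice of positions avoids this event for all classes at once. On the resulting graph, every trimming has average optimum at most $(p+10\epsilon)n$ over the hyperedges. For any random trimming, some hyperedge therefore has expected optimum at most $(p+10\epsilon)n$. The adversary cancels all requests outside that hyperedge.
\end{proof}

\end{document}
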